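# VertiProbe: Optimal Communication and Error for Differentially Private Vertical Federated Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Private data synthesis in the vertical federated setting rests on estimating marginals whose attributes belong to different parties. VertiMRF (Zhao et al., 2024) does this in one round, using Flajolet–Martin sketches whose keys are hidden from the server. We propose VertiProbe, a protocol in the same trust model. For fixed attributes and the same communication up to logarithms, it reduces the stated error for a cell holding $T\le n/2$ of the $n$ records from order $\gamma n+1/(\gamma\epsilon)$ to order $\gamma\sqrt{nT}+\gamma^2n+1/\epsilon$. For $d$ binary attributes, marginals of fixed order and $C$ bits of communication, its normalized root-mean-square error on every workload is

$$O\Big((d/C)^{1/4}+(d\log(1/\delta))^{1/4}/\sqrt{\epsilon n}\Big).$$

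We prove that this rate is optimal up to constants for every fixed order $l\ge4$, in a polynomial range of accuracies, even if the server is trusted. In that range, error $\alpha$ takes $\Theta(d/\alpha^4)$ bits, whereas $O(d/\alpha^2)$ bits suffice without privacy. It follows that no protocol can attain the high-dimensional trade-off stated for VertiMRF.

## 1 Introduction

Synthetic data lets an organization support many analyses without handing over its records, and differential privacy (DP) [1] limits what such a release reveals about any individual. The leading DP synthesizers for tables measure low-order marginals and then fit a distribution to them.

In vertical federated learning (VFL), several parties hold different attributes of the same individuals. No party can compute a cross-party marginal alone, so a server must estimate it from their messages. This raises three challenges.

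*C1: Accuracy on small cells.* Most cells of a marginal hold a small share of the records, and an error proportional to $n$ hides them.

*C2: Many marginals per record.* Each record contributes to all $\binom dl$ marginals of order $l$. The messages must link a record's attributes well enough to estimate these, without exposing the record.

*C3: Limited communication.* The messages should be much shorter than the data.

Zhao et al. [2] analyze two encoders. The first applies randomized response to every entry. It sends a message as long as the data and has error exponential in $l$. The second extends the Flajolet–Martin (FM) construction of Li, Wang and Li [3], and its privacy and error theorems are the main theoretical result of [2]. That error bound leaves C1 open, and its privacy term grows as the sketch gets larger. Its stated answer to C2 and C3 turns out to be unattainable.

We propose VertiProbe, in which each measurement reveals a short noisy hash of one secretly chosen record on one marginal. Our contributions are as follows.

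- **A sharper cell bound.** The server's whole view is DP (Theorem 1). The sampling error shrinks with the cell count, and the privacy error does not grow with the sketch size (Theorem 2).
- **A bound independent of the workload size.** With $O(ld\log u/\alpha^4)$ bits, where $u$ bounds the domain sizes, we estimate entire contingency tables to root-mean-square $\ell_2$ error $\alpha n$ (Theorem 3).
- **A matching lower bound.** For binary attributes and $l\ge4$, both terms of our rate are optimal in the range given in Theorem 4. This is our main technical result. It shows that the privacy and error guarantees of [2] cannot hold together for any encoder with their message length (Corollary 5).

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets of the same public size $n$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in R]\le e^\epsilon\Pr[\mathcal M(D')\in R]+\delta$ for all neighbors $D,D'$ and all events $R$. Throughout, we write $L=\ln(1/\delta)$ and assume

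$$0<\epsilon\le1,\qquad L\ge1,\qquad n\ge6L/\epsilon .$$

We use two standard facts.

- **Group privacy.** For datasets differing in $g$ records, the DP inequality holds with parameters $(g\epsilon,\;ge^{(g-1)\epsilon}\delta)$.
- **Rényi DP [4].** The divergence $\frac1{\lambda-1}\ln\mathbb E_Q(P/Q)^\lambda$ is additive over independent releases. If it is at most $\epsilon_0$ for all neighbors, the mechanism is $(\epsilon_0+L/(\lambda-1),\delta)$-DP.

### 2.2 Marginals and the FM Sketch Guarantee

A record has $d$ attributes, the $j$-th with domain $[u_j]$. An $l$-way marginal is a set $M$ of $l$ attributes. Its contingency table $T_M$ gives, for each cell $\mathbf v$, the number of records $x$ with $x_M=\mathbf v$.

The FM encoder of [2, Section 4.3] sends $t\sum_ju_j$ sketches, where $t=\Theta(\gamma^{-2}\sqrt{\log(1/\beta)})$. Its privacy theorem states that they are jointly $(\epsilon,\delta)$-DP when each has budget $\epsilon/(4\sqrt{tdL})$. With that budget, its error theorem states that each cell of each marginal satisfies, with probability $1-\beta$,

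$$|\hat T_M[\mathbf v]-T_M[\mathbf v]|\le\gamma\,(n-T_M[\mathbf v])+\hat N+O\!\Big(\frac{L\sqrt{d\log(1/\beta)}}{\gamma\epsilon}\Big).\tag{1}$$

Here $\hat N$ is the Laplace noise added to the record count.

## 3 Differentially Private Vertical Marginal Estimation

### 3.1 Problem Definition

The attributes of $n$ aligned records are split among $m$ parties. A workload $\mathcal W$ of $K$ marginals, each of order at most $l$, is announced. It may consist of all such marginals. Each party sends one message to the server, which outputs $\hat T_M$ for every $M\in\mathcal W$. Message lengths do not depend on the data and total at most $C$ bits.

**Adversary model.** As in [2], the server does not collude with any party, and the parties share ideal randomness that the server cannot see. Public coins are also available. The server's view must be $(\epsilon,\delta)$-DP.

**Our goal.** We bound the error of individual cells and the workload error

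$$\mathrm{err}=\max_D\Big(\frac1{Kn^2}\sum_{M\in\mathcal W}\mathbb E\|\hat T_M-T_M\|_2^2\Big)^{1/2}.$$

This sums over the cells of a table and averages over the tables.

### 3.2 Overview of Our Solution

- **Phase 1:** Public coins select marginals and hash functions. Secret coins select records and masks.
- **Phase 2:** Each party hashes its part of each selected record and sends the masked result (`LocEnc`).
- **Phase 3:** The server cancels the masks. It then estimates cells directly or fits one distribution to the workload (`CarEst`).

We keep the procedure names of [2], since these procedures have the same roles.

## 4 Differentially Private Information Sharing

### 4.1 Probe-based `LocEnc`

**Algorithm 1.** The input is a public, data-independent list of marginals $M_1,\dots,M_t$ and a hash length $b\ge1$. Put $B=2^b$. Each probe $s\in[t]$ runs independently as follows.

1. For each $j\in M_s$, public coins select a uniformly random function $\mathcal H_{s,j}:[u_j]\to\{0,1\}^b$. Write $\mathcal H_s(x)=\bigoplus_{j\in M_s}\mathcal H_{s,j}(x_j)$.
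2. Secret coins select a uniform record $x$ and a fair coin. They also select one $b$-bit mask for each party holding an attribute of $M_s$. The masks are uniform subject to having XOR zero.
3. On heads, each such party computes the XOR of $\mathcal H_{s,j}(x_j)$ over its own attributes in $M_s$. On tails, it draws a fresh uniform string. It sends the result XORed with its mask.

The server XORs the messages of probe $s$ to obtain $w_s$. This equals $\mathcal H_s(x)$ on heads and is uniform on tails.

**Theorem 1 (Privacy Analysis).** *If $B\le\epsilon n/(3L)$ and $tB\le\epsilon^2n^2/(9L)$, the messages of Algorithm 1 are jointly $(\epsilon,\delta)$-DP for every value of the public coins.*

### 4.2 Probe-based `CarEst`

**Estimating a cell.** Give all marginals the same number of probes. Let $\hat\pi$ be the fraction of the probes of $M$ for which $w_s=\mathcal H_s(\mathbf v)$, and output

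$$\hat T_M[\mathbf v]=2n\,\frac{\hat\pi-1/B}{1-1/B}.$$

**Theorem 2 (Cell Error Analysis).** *Let $\gamma,\beta\in(0,1)$, $L_\beta=\ln(2/\beta)$ and $t_0=\lceil L_\beta/\gamma^2\rceil$. There is an $(\epsilon,\delta)$-DP choice of parameters, with at most $t_0$ probes per marginal and $B\le2t_0$, such that each cell satisfies, with probability at least $1-\beta$,*

$$|\hat T_M[\mathbf v]-T_M[\mathbf v]|=O\Big(\gamma\sqrt{nT_M[\mathbf v]}+\gamma^2n+\frac{\sqrt{KLL_\beta}+L}{\epsilon}\Big).$$

*The implied constant is absolute.*

To compare this with (1), fix the attributes and $\beta$, so that both protocols send $\tilde O(\gamma^{-2})$ bits. For a cell with count $T\le n/2$, the sampling term of (1) is multiplied by $O(\sqrt{T/n}+\gamma)$ and the privacy term by $O(\gamma)$. Moreover, (1) is $\Omega(\sqrt n)$ for every choice of $\gamma$, while our bound tends to a quantity independent of $n$ as $\gamma\to0$.

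**Estimating a large workload.** When $K$ is large, take $b=1$ and draw $M_1,\dots,M_t$ independently and uniformly from $\mathcal W$. The server forms

$$G(x)=\frac2t\sum_{s=1}^t(-1)^{w_s\oplus\mathcal H_s(x)} .$$

For a distribution $\mu$ on complete records, write $\mu_M$ for its marginal on $M$. The server computes

$$\hat\mu\in\arg\min_\mu\ \frac1K\sum_{M\in\mathcal W}\|\mu_M\|_2^2-2\,\mathbb E_{x\sim\mu}G(x)\tag{2}$$

and outputs $\hat T_M=n\hat\mu_M$. These tables are nonnegative and consistent, and synthetic records can be sampled from $\hat\mu$.

**Theorem 3 (Workload Error Analysis).** *Let $d_u=\sum_j\ln u_j$. The estimator (2) has $\mathrm{err}\le(32d_u/t)^{1/4}$. Hence, for every workload, every split of the attributes and every $C\ge l$, there is an $(\epsilon,\delta)$-DP protocol with at most $C$ bits and*

$$\mathrm{err}=O\Big(\Big(\frac{l\,d_u}{C}\Big)^{1/4}+\frac{(d_uL)^{1/4}}{\sqrt{\epsilon n}}\Big).$$

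All proofs are in the Appendix.

### 4.3 Communication and Computation Cost

Suppose all domains have size $u$. To guarantee $\mathrm{err}\le\alpha$ from (1), one needs $\gamma=O(\alpha u^{-l/2})$, and therefore order $du^{l+1}/\alpha^2$ sketches. Theorem 3 needs $O(ld\ln u/\alpha^4)$ bits. The dependence on $u$ falls from polynomial to logarithmic. Section 5 shows that the higher power of $1/\alpha$ is necessary.

Encoding takes at most $l$ hash evaluations per probe, and the cell estimator is a simple count. Program (2) is convex but has $\prod_ju_j$ variables. We do not claim that it can be solved in time polynomial in $d$.

## 5 Optimality

Without privacy, the parties can send a common random sample of $\lceil\alpha^{-2}\rceil$ records. For binary attributes, this gives $\mathrm{err}\le\alpha$ with $O(d/\alpha^2)$ bits. Privacy rules this out, even when only the final output has to be private.

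**Theorem 4 (Lower Bound).** *For every $l\ge4$ there are constants $\kappa_1,\kappa_2>0$ with the following property. Let the attributes be binary, let no party hold more than $2d/3$ of them, and let $\delta\le n^{-2}$. Put*

$$\rho=\Big(\frac dC\Big)^{1/4}+\frac{(dL)^{1/4}}{\sqrt{\epsilon n}},\qquad\text{and assume}\qquad\kappa_2\Big(\frac{L^3}{d}\Big)^{\frac{l-3}{4(l-1)}}\le\rho\le1 .$$

*Then there is a workload of $l$-way marginals on which every one-round, $C$-bit protocol with $(\epsilon,\delta)$-DP output has $\mathrm{err}\ge\kappa_1\rho$. This holds even if the server is trusted and knows all the coins.*

Theorems 3 and 4 show that the minimax error over $l$-way workloads is $\Theta(\rho)$ in this range, with no logarithmic gap. In particular, trusting the server improves it by at most a constant factor.

The proof assigns each record a score that measures its influence on the output. Accuracy forces the total score to be large, and privacy forces each individual score to be small. We then show that a short message cannot accumulate a large total from small scores.

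The exponent in the range is $1/12$ for $l=4$ and tends to $1/4$ as $l$ grows. The limit $1/4$ cannot be raised in a theorem that allows a trusted server. Such a server can collect $O(\sqrt{dL}/(\epsilon\alpha^2))$ complete records, sampled without replacement, and apply Theorem 3 to them. For constant $\epsilon$, this takes $o(d/\alpha^4)$ bits once $\alpha=o((dL)^{-1/4})$.

**Corollary 5.** *No one-round protocol for binary attributes with $\tilde O(d/\gamma^2)$ bits is $(\epsilon,\delta)$-DP and satisfies (1) on all four-way marginals for all parameter values. In particular, the privacy and error theorems for the FM encoder of [2] cannot both hold.*

For the FM encoder, the difficulty is that one key serves all $d$ attributes. A record with an unusually large hash writes the same value into all $d$ of its sketches, which links its attribute values.

## 6 Related Work

**Private vertical data analysis.** The closest works are [2, 3], which build on the private FM sketch of Smith, Song and Thakurta [5]. One-round computation with a secret shared among the senders goes back to Feige, Kilian and Naor [6], and zero-sum masks are standard in that model. Recent minimax results for vertical covariance estimation [7] and regression [8] require each party's messages to be private on their own. The communication needed to estimate correlations without privacy is studied in [9, 10].

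**Private query release.** Our encoder combines masking with the secrecy of a random sample [11] and with hashing ideas from local DP [12, 13]. The analysis of (2) is the projection argument of Nikolov, Talwar and Zhang [14]. Bassily [15] used that argument to obtain a fourth-root rate in the local model. We do not claim these ingredients as new.

**Lower bounds.** Bun, Ullman and Vadhan [16] proved that marginals need $\tilde\Omega(\sqrt d/\alpha^2)$ records in the central model. The privacy term of Theorem 4 is a version of that bound for our loss. Its dependence on $\delta$ uses the replication argument of Steinke and Ullman [17], and our scores follow the tracing method of [18, 19]. Blocki et al. [20] used fingerprinting to show that privacy can conflict with reading few records. Our parties may read all their data and send arbitrary functions of it. To our knowledge, the communication term of Theorem 4 is new, as is the resulting tight rate.

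## 7 Conclusion

VertiProbe sharpens the cell error of VertiMRF for fixed attributes. In high dimension, it attains the optimal trade-off among communication, privacy and workload error in the range of Theorem 4. The optimal trade-off remains open for $l\le3$, for accuracies below that range, and for the worst marginal of a large workload.

## A Appendix

### A.1 Proof of Theorem 1

Fix the public coins. Given $w_s$, the messages of probe $s$ are uniform among the tuples with XOR $w_s$. The transcript is therefore a post-processing of the independent variables $w_1,\dots,w_t$.

Let $P,Q$ be the laws of $w_s$ on neighboring datasets. Each gives every string mass at least $1/(2B)$. They differ on at most two strings, by $1/(2n)$ on each. Thus $R=P/Q-1$ satisfies

$$|R|\le B/n,\qquad\mathbb E_QR=0,\qquad\mathbb E_QR^2\le B/n^2 .$$

Take $\lambda=1+2L/\epsilon\in[3,3L/\epsilon]$. Since $\lambda B/n\le1$, Taylor's theorem gives

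$$(1+R)^\lambda\le1+\lambda R+\tfrac e2\lambda(\lambda-1)R^2 .$$

The Rényi divergence of all $t$ probes is thus at most $e\lambda tB/(2n^2)\le e\epsilon/6<\epsilon/2$. Converting to $(\epsilon,\delta)$-DP adds $L/(\lambda-1)=\epsilon/2$. ∎

### A.2 Proof of Theorem 2

Let $t_*=\epsilon^2n^2/(9LK)$. If $t_*<2$, send nothing and output zero. The error is then at most $n\le\sqrt{18KL}/\epsilon$.

Otherwise, give each marginal $t_1=\min\{t_0,\lfloor t_*/2\rfloor\}$ probes. Let $B$ be the largest power of two not exceeding

$$\min\{2t_1,\ t_*/t_1,\ \epsilon n/(3L)\}.$$

Then $B\ge2$, and Theorem 1 applies with $t=Kt_1$.

Write $T=T_M[\mathbf v]$. Two distinct cells collide under $\mathcal H_s$ with probability $1/B$. So $t_1\hat\pi$ is binomial with success probability $1/B+(1-1/B)T/(2n)$, and the error is at most $4n|\hat\pi-\mathbb E\hat\pi|$.

If $t_1<t_0$, then $t_1\ge t_*/4$. Hoeffding's inequality bounds the error by $O(n\sqrt{L_\beta/t_*})=O(\sqrt{KLL_\beta}/\epsilon)$.

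If $t_1=t_0$, Bernstein's inequality bounds it by

$$O\Big(\gamma\sqrt{nT}+\gamma^2n+n\sqrt{L_\beta/(Bt_0)}\Big).$$

By the choice of $B$, the last term is $O\big(\gamma^2n+\sqrt{KLL_\beta}/\epsilon+\gamma\sqrt{nL/\epsilon}\big)$. Finally, $\gamma\sqrt{nL/\epsilon}\le\gamma^2n+L/\epsilon$. ∎

### A.3 Proof of Theorem 3

Let $\mu^*$ be the empirical distribution of the data, and write $\|\mu\|^2=K^{-1}\sum_M\|\mu_M\|_2^2$. By the collision probability above, $\mathbb EG(x)=K^{-1}\sum_M\mu^*_M[x_M]$.

With $\tilde G=G-\mathbb EG$, the objective in (2) equals $\|\mu-\mu^*\|^2-\|\mu^*\|^2-2\mathbb E_{x\sim\mu}\tilde G(x)$. Comparing its values at $\hat\mu$ and $\mu^*$ gives

$$\|\hat\mu-\mu^*\|^2\le2\max_x\tilde G(x)-2\,\mathbb E_{x\sim\mu^*}\tilde G(x).$$

The last term has mean zero. Each of the $e^{d_u}$ variables $\tilde G(x)$ is sub-Gaussian with variance proxy $4/t$. Hence $\mathrm{err}^2\le2\sqrt{8d_u/t}$.

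For the second claim, take $t=\lfloor\min\{C/l,\ \epsilon^2n^2/(18L)\}\rfloor$ and apply Theorem 1 with $B=2$. ∎

### A.4 Proof of Theorem 4

**Parameters.** Set

$$a=\frac{\rho}{200\,l^{1/4}},\quad p=\Big\lfloor\frac d{3l}\Big\rfloor,\quad\Delta=\Big\lfloor\frac1{48a^2}\Big\rfloor,\quad K=p\Delta,\quad k=p\,a^{4/(l-3)},$$

$$g=\Big\lceil\frac L{2\epsilon}\Big\rceil,\quad N=\Big\lfloor\frac ng\Big\rfloor,\quad\tau=5a\sqrt{KL},\quad\lambda=\frac1{120a^2}.$$

Let $q$ be the least even integer with $q\ge2\lambda\tau$, and let $\eta=(K+1)^{q/2}a^{-q}2^{-k}$. For $\kappa_2$ large enough in terms of $l$, we claim that

$$K\ge\frac d{576\,l\,a^2},\qquad\frac3{\sqrt N}\le\frac a{80},\qquad k\ge\max\{\Delta,3L\},\qquad12N(K/a)^q\eta\le1.\tag{3}$$

The assumption on $\rho$ gives $d/L^3\ge\kappa_2^4$. So $p\ge d/(6l)$, and the first inequality follows.

Next, $\epsilon n\ge\sqrt{dL}/\rho^2$ and $g\le2L/\epsilon$. So $N\rho^2\ge\sqrt{d/L}/4$, which gives the second.

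We also have $\ln d\le2\ln n\le L$ and $a\ge1/d$. Thus $\ln N$, $\ln(K+1)$ and $\ln(1/a)$ are all $O(L)$, while $q\le3\sqrt{dL}/a^2$. The last two inequalities therefore hold once $ka^2/\sqrt{dL^3}$ exceeds an absolute constant. This is the case for large $\kappa_2$, because

$$\frac{ka^2}{\sqrt{dL^3}}\ge\frac1{6l}\,a^{\frac{2(l-1)}{l-3}}\sqrt{\frac d{L^3}}\ge\frac1{6l}\Big(\frac{\kappa_2}{200\,l^{1/4}}\Big)^2 .$$

Suppose, for a contradiction, that some protocol has $\mathrm{err}\le2^{-l/2}a/80$ on the workload constructed next.

**Step 1: The workload.** Group the parties into two coalitions, each holding at least $d/3$ attributes. This is possible because no party holds more than $2d/3$. Give the first coalition a vector $x\in\{\pm1\}^{(l-1)p}$ and the second a vector $y\in\{\pm1\}^p$. All other attributes are constant.

Given monomials $\phi_1,\dots,\phi_K$ in $x$, write $\phi_E=\prod_{h\in E}\phi_h$. Let $\mathcal E$ be the family of nonempty sets $E\subseteq[K]$ with $\phi_E(x)\equiv1$.

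**Lemma 6.** *There are multilinear monomials of degree $l-1$ such that every set in $\mathcal E$ has more than $k$ elements and $\sum_{E\in\mathcal E}a^{2|E|}\le4^{-k}$.*

*Proof.* Split $x$ into $l-1$ blocks of size $p$. Form each monomial by drawing one uniform coordinate from each block, independently.

Let $\pi_i$ be the probability that $i$ uniform draws from $[p]$ contain each value an even number of times. A union bound over pairings gives $\pi_i\le(i/p)^{i/2}$. The expected number of sets of size $i$ in $\mathcal E$ is therefore

$$\binom Ki\pi_i^{\,l-1}\le(e\Delta)^i\,\pi_i^{\,l-3}.$$

For $i\le k$, this is at most $(e\Delta a^2)^i\le4^{-i}$. For every $i$, its product with $(4a^2)^i$ is at most $(4e\Delta a^2)^i\le4^{-i}$. Hence

$$\#\{E\in\mathcal E:|E|\le k\}+\sum_{E\in\mathcal E}(4a^2)^{|E|}$$

has expectation at most $2/3$. Any outcome in which it is below $1$ has both properties. ∎

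Fix such monomials. For uniform $x$, any collection of at most $k$ of them consists of independent uniform signs.

Partition $[K]$ into groups $H_1,\dots,H_p$ of size $\Delta$, and let $j(h)$ be the index of the group containing $h$. The marginal $M_h$ consists of $y_{j(h)}$ and the variables of $\phi_h$. The workload is $\{M_1,\dots,M_K\}$.

**Step 2: The data.** Draw $\theta_1,\dots,\theta_K$ independently with density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. Put

$$\psi_j=\sum_{h\in H_j}\theta_h\phi_h,\qquad\nu_j=\prod_{h\in H_j}\cos\theta_h .$$

Given $\theta$, a row is generated as follows. Draw $x$ uniformly. Independently for each $j$, draw $z_j=(c_j,s_j)\in\{(\pm1,0),(0,\pm1)\}$ with probability

$$\tfrac18\big(2+c_j\cos\psi_j(x)+s_j\sin\psi_j(x)\big).$$

Then draw independent uniform signs $\zeta_j$ and set $y_j=s_j+c_j\zeta_j$.

The variables $|c_j|$ are fair bits, jointly independent of $x$. Also $\Pr[y_j=y\mid x,\theta]=\frac12+\frac y8\sin\psi_j$. For any function $f$ on $\{\pm1\}$ and any $h\in H_j$, direct calculation gives

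$$\frac{\partial}{\partial\theta_h}\mathbb E[f(y_j)\mid x,\theta]=\frac{\phi_h\cos\psi_j}{8}\big(f(1)-f(-1)\big)=\mathbb E\big[f(y_j)\,|c_j|\,\zeta_j\,\phi_h\mid x,\theta\big].\tag{4}$$

Since $\Delta\le k$, the monomials in a group are independent. Therefore $\mu_h(\theta)=\mathbb E[y_{j(h)}\phi_h\mid\theta]$ satisfies

$$\mu_h=\frac14\sin\theta_h\prod_{h'\in H_{j(h)}\setminus\{h\}}\cos\theta_{h'},\qquad\frac{\partial\mu_h}{\partial\theta_h}=\frac{\nu_{j(h)}}4\ge\frac{1-\Delta a^2/2}{4}\ge\frac15 .$$

Generate $N$ rows $(x_r,z_r,\zeta_r,y_r)$ independently given $\theta$. The dataset contains $g$ copies of each $(x_r,y_r)$, together with $n-gN<g$ fixed records.

Let $F_h$ be $n^{-1}\sum_{\mathbf v}\hat T_{M_h}[\mathbf v]\prod_iv_i$, clipped to $[-a,a]$. Before clipping, it is within $2^{l/2}\|\hat T_{M_h}-T_{M_h}\|_2/n$ of the dataset average of $y_{j(h)}\phi_h$. That average is within $2/N+1/\sqrt N$ of $\mu_h$ in root mean square. Since $|\mu_h|\le a$, clipping does not increase the error. By (3) and the assumed accuracy,

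$$\frac1K\sum_h\mathbb E(F_h-\mu_h)^2\le(a/40)^2.\tag{5}$$

**Step 3: Accuracy makes the total score large.** Define the score of row $r$ by

$$S_r=\sum_hF_h\,|c_{r,j(h)}|\,\zeta_{r,j(h)}\,\phi_h(x_r).$$

Given $\theta$ and all the $x_r$, the labels $y_{r,j}$ are independent. The product rule and (4) give

$$\sum_r\mathbb E[S_r\mid\theta]=\sum_h\frac{\partial}{\partial\theta_h}\mathbb E[F_h\mid\theta].$$

Let $J$ be the negative logarithmic derivative of the prior density, so that $\mathbb EJ(\theta_h)^2=\pi^2/a^2$. The density vanishes at $\pm a$. Integration by parts, Cauchy–Schwarz and (5) yield

$$\sum_r\mathbb ES_r=\sum_h\mathbb E\frac{\partial\mu_h}{\partial\theta_h}+\sum_h\mathbb E\big[(F_h-\mu_h)J(\theta_h)\big]\ge K\Big(\frac15-\frac\pi{40}\Big)\ge\frac K{10}.\tag{6}$$

**Step 4: Privacy makes each score small.** Replace the $g$ copies of row $r$ by fixed records, and let $F'$ be the resulting estimate. Define $S_r'$ as $S_r$ with $F'$ in place of $F$.

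Given $\theta$, $F'$, $\zeta_r$ and the bits $|c_{r,j}|$, the vector $x_r$ is uniform. Under this conditioning, $S_r'$ is a linear form in the $\phi_h(x_r)$ with coefficients in $[-a,a]$.

Let $i$ be the least even integer with $i\ge L$, so that $i\le3L\le k$. The $i$-th moment of $S_r'$ is the same as for independent signs, and is thus at most $(iKa^2)^{i/2}$. Markov's inequality gives $\Pr[S'_r>\tau]\le e^{-i}\le\delta$.

Now condition on $\theta$ and all the row variables, apply group privacy, and average. Using $(g-1)\epsilon\le L/2$ and $\delta\le n^{-2}$,

$$\Pr[S_r>\tau]\le e^{g\epsilon}\delta+ge^{(g-1)\epsilon}\delta\le(e+g)\sqrt\delta\le4g/n .$$

Since $|S_r|\le Ka$, we get $\sum_r\mathbb E(S_r-\tau)_+\le4Ka\le K/20$. Together with (6), this gives

$$\sum_r\mathbb E\min\{S_r,\tau\}\ge K/20.\tag{7}$$

In particular, $N\tau\ge K/20$. Then $n\ge gN\ge\sqrt{KL}/(200\epsilon a)$, and the first inequality of (3) gives

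$$(dL)^{1/4}/\sqrt{\epsilon n}\le70\,l^{1/4}a.\tag{8}$$

**Step 5: An exponential moment for truncated scores.** This step concerns one row, and we drop the index $r$.

**Lemma 7.** *There is a function $\Psi(\theta,z)$ with $\mathbb E\Psi\le1/N$ and the following property. For every $(\theta,z)$, and every $v\in[-a,a]^K$ that vanishes on the groups with $c_j=0$,*

$$\ln\mathbb E\big[e^{\lambda\min\{\langle v,\phi(x)\rangle,\tau\}}\mid\theta,z\big]\le3\lambda^2\|v\|_2^2+\Psi(\theta,z).$$

*Proof.* Write $\mathbb E_x$ for expectation with $\phi=\phi(x)$ and $x$ uniform. Write $\mathbb E^\circ$ for expectation with $\phi$ uniform on $\{\pm1\}^K$. We first bound a polynomial under $\mathbb E^\circ$ and then transfer the bound to $\mathbb E_x$.

Factor the likelihood as $\Pr[z\mid x,\theta]=Q_\theta(z)\Lambda(\phi(x))$, where

$$Q_\theta(z)=\prod_j\frac{2+c_j\nu_j}8,\qquad\Lambda=\prod_j\Lambda_j,\qquad\Lambda_j=\frac{2+c_j\cos\psi_j+s_j\sin\psi_j}{2+c_j\nu_j}.$$

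Here $Q_\theta$ is a probability distribution, $0<\Lambda_j\le3$, and $\mathbb E^\circ\Lambda_j=1$.

*A polynomial majorant.* Let $P(u)=\sum_{i<q}u^i/i!+2u^q/q!$. Then $e^{\min\{u,q/2\}}\le P(u)$ for all real $u$. For $u\le0$, this follows from the Lagrange remainder. For $0\le u\le q/2$, successive terms in the tail of the exponential series have ratio at most $1/2$. For $u>q/2$, it follows because $P$ increases on $[0,\infty)$.

Put $\xi=\lambda\langle v,\phi\rangle$. Since $\lambda\tau\le q/2$, the conditional expectation in the lemma is at most

$$\mathbb E_x[\Lambda P(\xi)]\,/\,\mathbb E_x\Lambda.\tag{9}$$

*Independent signs.* Under the law with density $\Lambda$ on $\{\pm1\}^K$, the groups are independent. If $c_j\ne0$, then $\Lambda_j$ is an even function. The contribution $\xi_j$ of that group to $\xi$ is then symmetric, and

$$\mathbb E^\circ[\Lambda_je^{\xi_j}]=\mathbb E^\circ[\Lambda_j\cosh\xi_j]\le1+3(\mathbb E^\circ\cosh\xi_j-1)\le e^{3\lambda^2\|v_{H_j}\|_2^2/2}.$$

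The other groups contribute nothing to $\xi$. So $\xi$ is symmetric under this law, its odd moments vanish, and

$$\mathbb E^\circ[\Lambda P(\xi)]\le1+2\big(\mathbb E^\circ[\Lambda\cosh\xi]-1\big)\le e^{3\lambda^2\|v\|_2^2}.\tag{10}$$

*Transfer to the monomials.* Expand $\Lambda=\sum_{I\subseteq[K]}\hat\Lambda(I)\phi_I$ on $\{\pm1\}^K$, and define

$$e_I=\mathbb E_x[\Lambda\phi_I]-\mathbb E^\circ[\Lambda\phi_I]=\sum_{E\in\mathcal E}\hat\Lambda(E\triangle I),\qquad\Gamma=\max_{|I|\le q}|e_I|.$$

The multilinear expansion of $P(\xi)$ in $\phi$ has degree at most $q$. Since $\lambda\|v\|_1\le K/a$, the absolute values of its coefficients sum to at most $6(K/a)^q$. Also $\mathbb E_x\Lambda=1+e_\emptyset$. By (9) and (10), the inequality of the lemma holds with

$$\Psi=6(K/a)^q\,\Gamma-\ln(1+e_\emptyset).$$

*The mean of $\Psi$.* We have $e^{\mathrm i\psi_j}=\prod_{h\in H_j}(\cos\theta_h+\mathrm i\phi_h\sin\theta_h)$ and $2+c_j\nu_j\ge1$. So $\hat\Lambda(I)$ equals $\prod_{h\in I}\operatorname{sgn}\theta_h$ times a function of $z$ and the magnitudes $|\theta_h|$. That function has absolute value at most $a^{|I|}$.

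Let $\mathbb E_Q$ denote expectation with $\theta$ drawn from the prior and $z\sim Q_\theta$. Because $Q_\theta$ depends only on the magnitudes, the signs of $\theta$ are then uniform and independent of $z$ and the magnitudes. Distinct coefficients of $\Lambda$ are therefore orthogonal under $\mathbb E_Q$. For $|I|\le q$, Lemma 6 gives

$$\mathbb E_Qe_I^2\le\sum_{E\in\mathcal E}a^{2|E\triangle I|}\le a^{-2q}4^{-k}.$$

There are at most $(K+1)^q$ such sets $I$, so $\mathbb E_Q\Gamma^2\le\eta^2$.

The true law of $z$ given $\theta$ is $(1+e_\emptyset)Q_\theta$. Hence $\mathbb E\Gamma\le\mathbb E_Q[\Gamma+\Gamma^2]\le2\eta$. Moreover, $\mathbb E\ln(1+e_\emptyset)$ is an average of Kullback–Leibler divergences, so it is nonnegative. By (3), $\mathbb E\Psi\le12(K/a)^q\eta\le1/N$. ∎

**Step 6: Small scores need a long message.** Let $\omega$ collect all the coins of the protocol, and let $X,Y,Z,\zeta$ collect the variables of all rows. The first coalition's messages form a string $W=W(X,\omega)$, which has at most $2^C$ possible values for each $\omega$. Since there is one round, $F=F(W,Y,\omega)$. Here $Y$ is a function of $(Z,\zeta)$, and $\zeta$ is independent of $(\theta,X,Z,\omega)$.

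For each possible message $w$, define

$$v_{r,h}(w)=|c_{r,j(h)}|\;\mathbb E_\zeta\big[F_h(w,Y,\omega)\,\zeta_{r,j(h)}\big].$$

These numbers depend only on $(w,Z,\omega)$. They lie in $[-a,a]$ and vanish when $c_{r,j(h)}=0$. For each $h$, the signs $\zeta_{1,j(h)},\dots,\zeta_{N,j(h)}$ are orthonormal. Bessel's inequality therefore gives

$$\sum_r\|v_r(w)\|_2^2\le Ka^2 .$$

Put $U(w)=\lambda\sum_r\min\{\langle v_r(w),\phi(x_r)\rangle,\tau\}$. Because $W$ does not depend on $\zeta$, we have $\mathbb E_\zeta S_r=\langle v_r(W),\phi(x_r)\rangle$. Concavity of $\min\{\cdot,\tau\}$ and (7) give

$$\mathbb EU(W)\ge\lambda K/20.\tag{11}$$

Now condition on $\mathcal G=(\theta,Z,\omega)$. The vectors $v_r(w)$ are then fixed. The $x_r$ are independent, and each has its conditional law given $(\theta,z_r)$. By Jensen's inequality and Lemma 7,

$$\mathbb E[U(W)\mid\mathcal G]\le\ln\sum_w\mathbb E[e^{U(w)}\mid\mathcal G]\le C\ln2+3\lambda^2Ka^2+\sum_r\Psi(\theta,z_r).$$

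Take expectations and compare with (11). Since $3\lambda a^2=1/40$,

$$\frac K{4800a^2}=\frac{\lambda K}{40}\le C\ln2+1\le2C .$$

With the first inequality of (3), this gives $(d/C)^{1/4}\le50\,l^{1/4}a$. Adding (8) yields $\rho\le120\,l^{1/4}a=0.6\rho$, a contradiction. The theorem follows with $\kappa_1=2^{-l/2}/(16000\,l^{1/4})$. ∎

### A.5 Proof of Corollary 5

Take two parties with $d/2$ binary attributes each, and let $d\to\infty$ with

$$l=4,\quad n=d^2,\quad\epsilon=1,\quad\delta=n^{-2},\quad\gamma=d^{-1/10},\quad\beta=\gamma^2 .$$

Clip all estimates to $[0,n]$. Each table has 16 cells, so (1) gives $\mathrm{err}=O(\gamma)$ on every four-way workload.

Padding the messages if necessary, we have $C=\tilde\Theta(d/\gamma^2)$. Then $\rho=\tilde\Theta(d^{-1/20})$, which lies in the range of Theorem 4. That theorem gives $\mathrm{err}=\tilde\Omega(\sqrt\gamma)$ on some four-way workload, a contradiction.

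Two adjustments make this apply to the FM encoder of [2]. First, its privacy theorem concerns insertion or deletion of a record. Running it with budget $(1/2,\delta/3)$ would give $(1,\delta)$-DP under replacement. Second, its sketches are unbounded integers, so we cap each at $d$. Capping is post-processing and gives $O(\log d)$ bits per sketch. By the geometric tail of the hashes, it changes the transcript with probability $o(\gamma^2)$, so the bound $\mathrm{err}=O(\gamma)$ is unaffected. ∎
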